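# Optimal value and Jacobian sample complexities for nonsmooth composite optimization under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f(\mathbb E[g(x;\xi)])+r(x)$, where $f$ and $r$ are convex and nonsmooth. The sampled values and Jacobians of the smooth inner map have bounded moments only of orders $p_1,p_2\in(1,2]$. We determine how many value samples are needed to find an $\epsilon$-stationary point, as a function of the Jacobian budget. The upper and lower bounds agree up to constants, except for a logarithmic factor on the curve $2/p_1+1/p_2=2$. The upper bound comes from a normalized prox-linear method that splits each sample by magnitude and gives each part its own momentum parameter. The lower bound holds for all randomized algorithms. For $p_1=p_2=p$, the value complexity $\mathcal O(\epsilon^{-\frac{4p-2}{p-1}})$ of Han, Wang, Xu and Zhang drops to $\widetilde{\mathcal O}(\epsilon^{-\frac{\max\{5p-4,\,3p-1\}}{p-1}})$ at the same Jacobian complexity, and to $\mathcal O(\epsilon^{-\frac{2p}{p-1}})$ with more Jacobians. The optimal total complexity is attained with batch size one, which answers a question of those authors.

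**Keywords:** Heavy-tailed Noise, Stochastic Composite Optimization, Nonsmooth Optimization, Multilevel Clipping, Lower Bounds

## 1 Introduction

This paper concerns the nonsmooth composite optimization (NCO) problem

$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(G(x))+r(x),\qquad G(x)=\mathbb E[g(x;\xi)]\in\mathbb R^m. \tag{P}$$

The functions $f$ and $r$ are known, convex and possibly nonsmooth. The map $G$ is smooth and is accessible only through samples. Robust phase retrieval, exact penalty formulations and risk-averse learning lead to models of this form. A method for (P) uses value samples $g(x;\xi)$ and Jacobian samples $\nabla g(x;\xi)$, whose numbers we denote by $N_g$ and $N_J$.

Under bounded variance, mini-batch prox-linear methods find an $\epsilon$-stationary point with $(N_g,N_J)$ of order $(\epsilon^{-6},\epsilon^{-4})$. This improves to $(\epsilon^{-5},\epsilon^{-3})$ if the sampled Jacobians are Lipschitz and each sample can be evaluated at two points [13, 17]. We allow the variances to be infinite.

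**Assumption 1** *For almost every $\xi$, the map $g(\cdot;\xi)$ is continuously differentiable with Jacobian $\nabla g(\cdot;\xi)$. There are $p_1,p_2\in(1,2]$ and $V_g,V_J>0$ such that, for all $x$,*

$$\begin{aligned}
&\mathbb E[g(x;\xi)]=G(x), &&\mathbb E\|g(x;\xi)-G(x)\|^{p_1}\le V_g^{p_1},\\
&\mathbb E[\nabla g(x;\xi)]=\nabla G(x), &&\mathbb E\|\nabla g(x;\xi)-\nabla G(x)\|_F^{p_2}\le V_J^{p_2}.
\end{aligned}$$

With $p_1=p_2=p$, this is the setting called Case II by Han, Wang, Xu and Zhang [7]. They state the Jacobian moment in the spectral norm but apply a Euclidean martingale inequality to it, so we use the Frobenius norm; see [14] on this distinction. Under a spectral bound, our upper bounds hold with $V_J$ multiplied by $\sqrt{\min\{m,n\}}$, and our lower bounds hold unchanged.

### 1.1 Related Work

For single-layer smooth nonconvex problems, clipping and normalization both give the complexity $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ [9, 10, 15]. Variance reduction gives $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$ when the sampled gradients are Lipschitz in the $p$-th moment; see [6]. The corresponding lower bounds [6, 10, 15] build on the chain constructions of [1, 3].

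The closest work is [7]. To our knowledge, it has the best guarantees for the prox-linear stationarity measure of (P) under heavy tails. Its method NSPA-B uses $\mathcal O(\epsilon^{-\frac{4p-2}{p-1}})$ values and $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ Jacobians. Its method NSPA-SP lowers both counts, but assumes mean $p$-th moment smoothness and evaluates samples at two points. Both methods need large batches, and [7, Section 6] asks whether small batches can suffice. No lower bound for Case II is given there.

Chayti and Fakhouri [4] analyze a single-sample Frank–Wolfe method for nonsmooth outer functions on compact sets, with separate moment orders for values and Jacobians. They bound a generalized Frank–Wolfe gap, which controls the square of our stationarity measure. For $p_1=p_2=p$, a direct conversion of their Theorem 1 gives $\mathcal O(\epsilon^{-\frac{6p-4}{p-1}})$ samples.

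Several of our ingredients come from earlier work:

- Normalized proximal steps are from [7, 16].
- Damped steps with linearly corrected value estimates appear in [2, 4, 12].
- Estimating an increment by a derivative at a random point of a segment is used in [18].
- Splitting a random variable by magnitude is a known device in mean estimation [8], and the median trick goes back to [11].
- Our hard instances borrow the chain structure, Bernoulli masking and smooth gating of [1, 3].

### 1.2 Contributions

Put $q_i=p_i/(p_i-1)$ and define

$$N_0=\epsilon^{-3-2q_1/p_2},\qquad \kappa=2-\frac2{p_1}-\frac1{p_2},\qquad
\omega_1(\nu)=\begin{cases}\nu^{-p_2\max\{\kappa,0\}},&\nu\le1,\\ \nu^{1-p_2},&\nu\ge1.\end{cases} \tag{1}$$

Suppose each sample is evaluated at one point, as in NSPA-B. Theorem 3 shows that order $\epsilon^{-2-q_2}$ Jacobians are necessary. Above this threshold, the optimal number of values is

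$$\Theta\Big(\epsilon^{-2q_1}+N_0\,\omega_1(N_J/N_0)\Big),$$

up to a factor $\log^3(1/\epsilon)$ when $\kappa=0$. This has four consequences.

- For every $p<2$, the value complexity in [7, Theorem 5] improves by a power of $\epsilon$, with the same oracle and Jacobian complexity. The new exponent is optimal.
- The optimal total complexity is $\Theta(\epsilon^{-2-q_2}+\epsilon^{-2q_1}+N_0)$, and batch size one attains it. For $p_1=p_2$, this equals the total for NSPA-SP, without either of its extra requirements.
- If $p_2=2$ and $p_1\le3/2$, the total is $\Theta(\epsilon^{-2q_1})$. This is the order of a single mini-batch that estimates $G$ to accuracy $\epsilon^2$.
- With two-point evaluations, $\omega_1$ is replaced by $\omega_2(\nu):=\max\{1,\nu\}^{1-p_2}$. In the stated range of budgets, re-evaluating samples can therefore save a power of $\epsilon$ exactly when $\kappa>0$. For a common tail index, this means $p>3/2$.

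**Table 1:** Exponents $e$ in the sample complexity $\epsilon^{-e}$, for $p_1=p_2=p$.

| Method | Extra requirements | Values | Jacobians | Reference |
|---|---|---|---|---|
| NSPA-B | none | $\frac{4p-2}{p-1}$ | $\frac{3p-2}{p-1}$ | [7, Thm 5] |
| NSPA-SP | two points, $p$-th moment smoothness | $\frac{3p-1}{p-1}$ | $\frac{2p-1}{p-1}$ | [7, Thm 7] |
| NSPA-MC, fewest Jacobians | none | $\frac{\max\{5p-4,\,3p-1\}}{p-1}$ | $\frac{3p-2}{p-1}$ | Thm 3 |
| NSPA-MC, batch size one | none | $\frac{3p-1}{p-1}$ | $\frac{3p-1}{p-1}$ | Cor 1 |
| NSPA-MC, fewest values | none | $\frac{2p}{p-1}$ | $\frac{3p}{p-1}$ | Thm 3 |
| NSPA-MC, Option II | two points | $\frac{3p-1}{p-1}$ | $\frac{3p-2}{p-1}$ | Thm 3 |

In the last four rows, the value exponent is optimal for the listed Jacobian budget.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$, and $[T]=\{1,\dots,T\}$. Jacobians are $m\times n$ matrices. The positive constants $c$, $C$ and $\epsilon_0$ may change from line to line. They depend only on $p_1,p_2,V_g,V_J$ and the constants $\Delta,\ell_f,\ell_G,L_G$ below, and never on the dimensions.

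### 1.4 Outline

Section 2 gives the oracle model and the algorithmic framework. Section 3 presents NSPA-MC and its complexity. Section 4 gives the lower bounds and the main theorem, and Section 5 concludes. All proofs are in the Appendix.

## 2 Damped normalized proximal approximation methods

### 2.1 Challenges of heavy-tailed noise

We first explain the idea informally, for $p_1=p_2=p$. Because $f$ is nonsmooth, a value error $e$ can change the prox-linear step by order $\sqrt e$. We therefore track $G$ to accuracy $\epsilon^2$ along a path of length about $1/\epsilon$.

Noise of magnitude about $M$ contributes variance at most of order $M^{2-p}$, so large outliers are expensive to average. However, their contribution to the mean changes slowly. Its derivative is a sampled Jacobian integrated over an event of probability $\mathcal O(M^{-p})$, which is $\mathcal O(M^{1-p})$ by Hölder's inequality.

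This part of the mean can thus be averaged over a distance $\epsilon^2M^{p-1}$, at a cost of $M^{3-2p}\epsilon^{-6}$ samples per unit length. Different magnitudes call for different memories, and the sign of $3-2p$ decides which magnitudes dominate the cost.

### 2.2 Preliminaries

**Assumption 2** *The initial point satisfies $\Psi(x_1)-\inf\Psi\le\Delta$.*

**Assumption 3** *The function $f$ is convex and $\ell_f$-Lipschitz. The map $G$ is $\ell_G$-Lipschitz and $\nabla G$ is $L_G$-Lipschitz. The function $r$ is proper, closed and convex.*

All these constants are positive. Let $L=\ell_fL_G$ and $\mu=1/(2L)$. The convex model $F_x(d)=f(G(x)+\nabla G(x)d)+r(x+d)$ satisfies

$$|\Psi(x+d)-F_x(d)|\le\tfrac L2\|d\|^2\qquad\text{whenever }x+d\in\operatorname{dom}r. \tag{2}$$

As in [5, 7, 17], the stationarity measure is

$$\mathcal G(x)=-\hat d/\mu,\qquad \hat d=\arg\min_d\Big\{F_x(d)+\frac{\|d\|^2}{2\mu}\Big\}.$$

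In particular, $\mathcal G(x)\in\partial F_x(\hat d)$. A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G(\bar x)\|\le\epsilon$.

A *one-point call* specifies $x\in\mathbb R^n$ and receives $g(x;\xi)$, $\nabla g(x;\xi)$, or both, for a fresh independent $\xi$. A *two-point call* may specify two points that share the same $\xi$. Every returned value counts toward $N_g$, and every returned Jacobian toward $N_J$. Algorithms know $f$, $r$, $x_1$ and the constants. They may be adaptive and randomized, and they obey their budgets on every run.

For $k\in\{1,2\}$, let $\mathcal N_k(\epsilon,N_J)$ be the least $N_g$ for which some algorithm using $k$-point calls returns an $\epsilon$-stationary point on every instance of Assumptions 1–3, in every dimension.

### 2.3 The generic algorithm framework

**Algorithm 1** (Damped NSPA)

**Require:** $x_1$, parameters $0<\eta\le\rho$, and the number of iterations $T$.

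For $t=1,\dots,T$, form estimates $\tilde g_t$ of $G(x_t)$ and $\nabla\tilde g_t$ of $\nabla G(x_t)$, and set

$$\tilde d_t=\arg\min_d\Big\{f(\tilde g_t+\nabla\tilde g_t\,d)+r(x_t+d)+\frac{\|d\|^2}{2\mu}\Big\},\qquad
x_{t+1}=x_t+\frac{\eta\,\tilde d_t}{\max\{\rho,\|\tilde d_t\|\}}. \tag{3}$$

**Return** $\bar x$, chosen uniformly from $x_1,\dots,x_T$.

The subproblem is that of [7], and $\eta=\rho$ recovers their step. The iterates stay in $\operatorname{dom}r$ and satisfy $\|x_{t+1}-x_t\|\le\eta$.

## 3 The upper bound

Define the average estimation errors

$$\mathcal E_g=\frac1T\sum_{t=1}^T\mathbb E\|\tilde g_t-G(x_t)\|,\qquad
\mathcal E_J=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\tilde g_t-\nabla G(x_t)\|.$$

**Lemma 1** *Under Assumptions 2 and 3, Algorithm 1 satisfies*

$$\mathbb E\|\mathcal G(\bar x)\|\le\frac{2\Delta}{\eta T}+4L\rho+\frac{6\ell_f}{\rho}\,\mathcal E_g+8\ell_f\,\mathcal E_J.$$

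The value error is divided by $\rho$, whereas in [7, Lemma 4] it is divided by the step bound. We can therefore shorten the steps without tightening the required accuracy, which makes small batches possible.

### 3.1 NSPA-MC method

The letters MC stand for multilevel clipping. Fix levels $j=0,\dots,I$ and numbers $\pi_j=2^{-j}\pi_0>0$. Let $\operatorname{cl}_j$ be the projection onto the ball of radius $M_j=\pi_j^{-1/p_1}$ about the origin. Given memories $\tau_0,\dots,\tau_I,\bar\tau>0$, put

$$\beta_{j,t}=\frac1{\min\{t,1+\tau_j\}},\qquad \gamma_t=\frac1{\min\{t,1+\bar\tau\}}.$$

For three vectors, $\operatorname{med}$ returns a member of a closest pair, with ties broken by a fixed rule.

**Algorithm 2** (NSPA-MC)

Set $x_0=x_1$, $\nabla\tilde g_0=0$ and $v_{j,0}=0$. Draw three value samples $Y_{-2},Y_{-1},Y_0$ at $x_1$, and set $c_1=\operatorname{med}(Y_0,Y_{-1},Y_{-2})$. For $t=1,\dots,T$:

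1. Draw value samples $Y_t^{(1)},\dots,Y_t^{(B_1)}$ at $x_t$. Set $Y_t=Y_t^{(1)}$ and $\bar Z_{j,t}=\frac1{B_1}\sum_i\operatorname{cl}_j(Y_t^{(i)}-c_t)$.
2. Draw $B_2$ Jacobian samples at independent uniform points of the segment $[x_{t-1},x_t]$, and let $\bar J_t$ be their average. Set $\nabla\tilde g_t=(1-\gamma_t)\nabla\tilde g_{t-1}+\gamma_t\bar J_t$.
3. Estimate the increment of $G$.
   - *Option I (one point):* set $h_t=\bar J_t(x_t-x_{t-1})$, and write $B_3=B_2$.
   - *Option II (two points):* let $h_t$ be the average of $g(x_t;\xi)-g(x_{t-1};\xi)$ over $B_3$ fresh samples.
4. Set $\tilde g_t=\sum_{j=0}^Iv_{j,t}$, where
$$\begin{aligned}
v_{0,t}&=(1-\beta_{0,t})(v_{0,t-1}+h_t)+\beta_{0,t}(c_t+\bar Z_{0,t}),\\
v_{j,t}&=(1-\beta_{j,t})v_{j,t-1}+\beta_{j,t}(\bar Z_{j,t}-\bar Z_{j-1,t}),\qquad j\in[I].
\end{aligned}$$
5. Set $c_{t+1}=(1-\eta)c_t+\eta\operatorname{med}(Y_t,Y_{t-1},Y_{t-2})$, and compute $x_{t+1}$ by (3).

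**Return** $\bar x$ as in Algorithm 1.

**Lemma 2** *Suppose Assumptions 1 and 3 hold and $\eta\le1$. Then*

$$\mathcal E_J\le C\Big[\Big(\frac1{B_2T}+\frac1{B_2\bar\tau}\Big)^{1/q_2}+\eta(1+\bar\tau)\Big],$$

$$\begin{aligned}
\mathcal E_g\le C\Big[\,&\pi_I^{1/q_1}+\frac{\eta\,\tau_0^{1/p_2}}{B_3^{1/q_2}}
+\min\{\eta\tau_0\pi_0^{1/q_2},\ \pi_0^{1/q_1}\}+\sum_{j=1}^I\eta\tau_j\pi_j^{1/q_2}\\
&+\sum_{j=0}^I\Big(\frac{\pi_j^{1-2/p_1}}{B_1\tau_j}\Big)^{1/2}+\sum_{j=0}^I\Big(\frac{\pi_j^{1-2/p_1}}{B_1T}\Big)^{1/2}\Big].
\end{aligned} \tag{4}$$

To choose the parameters, take $\epsilon\in(0,1)$ and $N_J\ge\epsilon^{-2-q_2}$, and define

$$\nu=\frac{N_J}{N_0},\quad \theta=(\epsilon^3N_J)^{-p_2},\quad I=\big\lceil\log_2\max\{1,\nu^{-p_2}\}\big\rceil,\quad
\Sigma=\sum_{k=0}^I2^{k\kappa/3},\quad \lambda_j=\frac{2^{(I-j)\kappa/3}}{\Sigma}. \tag{5}$$

**Theorem 1** *Suppose Assumptions 1–3 hold. Let $T\ge\epsilon^{-2}$ be any integer, and let $N_g=\epsilon^{-2q_1}+N_0\Sigma^3\omega_2(\nu)$. Run Algorithm 2 with Option I and*

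$$\rho=\epsilon,\quad \eta=\frac1{\epsilon T},\quad B_1=\Big\lceil\frac{N_g}T\Big\rceil,\quad B_2=\Big\lceil\frac{N_J}T\Big\rceil,\quad \pi_j=2^{I-j}\epsilon^{2q_1},$$

$$\bar\tau=\epsilon^2T,\qquad \tau_0=\epsilon^3T\theta^{-1/q_2},\qquad \tau_j=\epsilon^3T\lambda_j\pi_j^{-1/q_2}\quad(j\in[I]).$$

*Then $\mathbb E\|\mathcal G(\bar x)\|\le C\epsilon$. The method uses at most $N_g+T+3$ values and $N_J+T$ Jacobians.*

**Remark 1** *If $\kappa\ne0$, summing the geometric series gives $\Sigma^3\omega_2(\nu)\le C\omega_1(\nu)$. If $\kappa=0$, then $\omega_1=\omega_2$ and $\Sigma=I+1\le C\log(2/\epsilon)$. The free parameter $T$ trades subproblem solves against batch sizes.*

## 4 The lower bound

Our instances hide $K$ indices that must be found in order. Finding one opens a long descent direction. Along that direction, $G$ slowly acquires an offset of size $\epsilon^2$ that encodes the next index. Jacobian samples rarely reveal the offset, and value samples show it only through Gaussian noise.

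Let $a=(a_1,\dots,a_K)$ be uniform on $[D]^K$. The oracle $g$ depends on $a$, while $f$, $r$ and $x_1$ do not. For each $x$ and $i$, let $\mathcal A_i(x)\subset[D]$ be a set of at most $Q$ indices, defined independently of $a$.

A point $x$ *reaches stage* $i\ge1$ if $a_j\in\mathcal A_j(x)$ for some $j\ge i$. Every point reaches stage $0$. A call reaches a stage if one of its points does.

**Lemma 3** *Suppose that for each $i\in[K]$ there is an oracle $g^i$, depending on $a$ only through $a_1,\dots,a_{i-1}$, with the following properties.*

*(a) The oracles $g$ and $g^i$ give the same answer to any call that does not reach stage $i-1$.*

*(b) Consider a call that reaches stage $i-1$ but not stage $i$, and requests $k_g$ values and $k_J$ Jacobians. There is an event $E$ for its sample with $\Pr(E)\le\theta_gk_g+\theta_Jk_J$. When both answers are replaced by a fixed symbol on $E$, the Kullback–Leibler divergence of the answer of $g$ from that of $g^i$ is at most $\chi_gk_g+\chi_Jk_J$.*

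*If $Q':=(N_g+N_J+1)KQ<D$, then every algorithm with budgets $(N_g,N_J)$ satisfies*

$$\Pr(\bar x\text{ reaches stage }K)\le\frac{\theta_gN_g+\theta_JN_J}{K}+\frac{(\chi_gN_g+\chi_JN_J)/K+\log2}{\log(D/Q')}.$$

**Theorem 2** *Let $\epsilon\le\epsilon_0$. If $N_J\le c\epsilon^{-2-q_2}$, then $\mathcal N_1(\epsilon,N_J)=\infty$. If $N_J\ge\epsilon^{-2-q_2}$, then for $k=1,2$,*

$$\mathcal N_k(\epsilon,N_J)\ge c\big(\epsilon^{-2q_1}+N_0\,\omega_k(N_J/N_0)\big).$$

The upper and lower bounds combine into our main result.

**Theorem 3** *Let $p_1,p_2\in(1,2]$ and $\epsilon\le\epsilon_0$. With one-point calls, no finite value budget suffices if $N_J\le c\epsilon^{-2-q_2}$. For all $N_J\ge C\epsilon^{-2-q_2}$ and $k=1,2$,*

$$c\le\frac{\mathcal N_k(\epsilon,N_J)}{\epsilon^{-2q_1}+N_0\,\omega_k(N_J/N_0)}\le C.$$

*The only exception is the case $k=1$, $\kappa=0$, $N_J<N_0$, where the right side is replaced by $C\log^3(1/\epsilon)$. NSPA-MC attains the upper bounds.*

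**Corollary 1** *With one-point calls, the optimal total number of samples is*

$$\Theta\big(\epsilon^{-2-q_2}+\epsilon^{-2q_1}+\epsilon^{-3-2q_1/p_2}\big)$$

*for all $p_1,p_2\in(1,2]$. NSPA-MC attains it with $B_1=B_2=1$.*

**Remark 2** *For $p_1=p_2=p$, we have $N_0=\epsilon^{-\frac{3p-1}{p-1}}$ and $p\kappa=2p-3$. Taking $\nu$ of order $\epsilon^{1/(p-1)}$, $1$ and $\epsilon^{-1/(p-1)}$ gives the three one-point rows for NSPA-MC in Table 1. If $p<3/2$, raising the Jacobian budget from order $\epsilon^{-\frac{3p-2}{p-1}}$ to $N_0$ saves only a constant factor in values. At $p=2$, the theorem shows that neither exponent in the classical pair $(\epsilon^{-6},\epsilon^{-4})$ can be lowered with one-point calls while the other is kept fixed.*

## 5 Conclusions and discussions

We have determined the trade-off between value and Jacobian samples for (P) under Assumptions 1–3. The gain over mini-batching comes from two sources. Jacobians carry value estimates along the path, and the contribution of large outliers changes slowly enough to be averaged for a long time.

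Some questions remain. There is a logarithmic gap when $\kappa=0$, the parameters of NSPA-MC depend on the tail indices, and we have not optimized the dependence on the problem constants. The lower bounds use high dimensions. Finally, we have not determined the trade-off under mean $p$-th moment smoothness, where the two-point method NSPA-SP uses fewer Jacobians than our methods do.

## A Technical Lemmas

**Lemma 4** ([9, Lemma 10]) *Let $s\in(1,2]$, and let $X_1,\dots,X_k$ be martingale differences in a Euclidean space with finite $s$-th moments. Then $\mathbb E\|\sum_iX_i\|^s\le2\sum_i\mathbb E\|X_i\|^s$.*

**Lemma 5** *Let $\tau>0$ and $\beta_t=1/\min\{t,1+\tau\}$. Put $W_{t,s}=\prod_{k=s}^t(1-\beta_k)$ and $w_{t,s}=\beta_sW_{t,s+1}$. Then:*

*(a) $\sum_{s=1}^tw_{t,s}=1$, $\ w_{t,s}\le\beta_t$, and $\sum_{s=2}^tW_{t,s}\le\tau$.*

*(b) For any sequence $(z_s)$, $\ \sum_{s=1}^tw_{t,s}(z_t-z_s)=\sum_{s=2}^tW_{t,s}(z_s-z_{s-1})$.*

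*(c) For $0<e\le1/2$, $\ \frac1T\sum_{t=1}^T\beta_t^e\le2T^{-e}+\tau^{-e}$.*

*Proof.* We have $w_{t,s}=W_{t,s+1}-W_{t,s}$, $W_{t,1}=0$ and $W_{t,t+1}=1$. This gives the first identity in (a), and (b) follows by summation by parts. Since $1/\beta_{s+1}\le1/\beta_s+1$, we have $\beta_s(1-\beta_{s+1})\le\beta_{s+1}$. Hence $w_{t,s}\le w_{t,t}=\beta_t$. The bound $1-\beta_k\le\tau/(1+\tau)$ and a geometric series complete (a). For (c), sum $\beta_t^e\le t^{-e}+\tau^{-e}$. □

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Fix $t$. Write $F=F_{x_t}$, $\tilde d=\tilde d_t$ and $\tilde F(d)=f(\tilde g_t+\nabla\tilde g_td)+r(x_t+d)$. On their common domain,

$$|F(d)-\tilde F(d)|\le a+b\|d\|,\qquad a=\ell_f\|\tilde g_t-G(x_t)\|,\quad b=\ell_f\|\nabla\tilde g_t-\nabla G(x_t)\|.$$

Let $A=\|\mathcal G(x_t)\|=\|\hat d\|/\mu$ and $\tilde A=\|\tilde d\|/\mu$. Adding the strong convexity inequalities of the two subproblems gives

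$$\|\hat d-\tilde d\|^2/\mu\le2a+b(\|\hat d\|+\|\tilde d\|).$$

Thus $(A-\tilde A)^2\le4La+b(A+\tilde A)$. If $\tilde A\le A/2$, this yields $A^2\le16La+6bA$, and hence $A\le6b+4\sqrt{La}$. In all cases,

$$A\le2\tilde A+6b+2a/\rho+2L\rho. \tag{6}$$

Optimality of $\tilde d$ gives $\tilde F(0)-\tilde F(\tilde d)\ge\mu\tilde A^2$. Put $d=\rho\tilde d/\max\{\rho,\|\tilde d\|\}$. By convexity,

$$\tilde F(0)-\tilde F(d)\ge\min\{\mu\tilde A^2,\rho\tilde A\}\ge\rho\tilde A-L\rho^2/2.$$

Since $x_{t+1}=x_t+(\eta/\rho)d$, inequality (2) and convexity of the exact model $F$ give

$$\begin{aligned}
\Psi(x_{t+1})&\le\Psi(x_t)-\frac\eta\rho\big(F(0)-F(d)\big)+\frac{L\eta^2}2\\
&\le\Psi(x_t)-\eta\Big(\tilde A-L\rho-\frac{2a}\rho-b\Big).
\end{aligned}$$

Solve for $\tilde A$, substitute in (6), and average over $t$. □

### B.2 Proof of Lemma 2

Let $\mathcal F_t$ contain all randomness through iteration $t$. Then $x_t$ and $c_t$ are $\mathcal F_{t-1}$-measurable. Put $x_s=x_1$ for $s\le0$, and write $G_t=G(x_t)$.

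*The clipping center.* Let $e_s=\|Y_s-G_s\|$. Conditioning gives $\mathbb E[e_se_{s'}]\le V_g^2$ for $s\ne s'$. Two of the points $Y_t,Y_{t-1},Y_{t-2}$ lie within distance

$$R=(e_te_{t-1}+e_te_{t-2}+e_{t-1}e_{t-2})^{1/2}+2\ell_G\eta$$

of $G_t$. A closest pair has length at most $2R$ and contains one of these two points. Therefore

$$\|\operatorname{med}(Y_t,Y_{t-1},Y_{t-2})-G_t\|_{L^2}\le3\|R\|_{L^2}\le6(V_g+\ell_G).$$

Since $\|G_{t+1}-G_t\|\le\ell_G\eta$, induction in step 5 gives

$$\|c_t-G_t\|_{L^2}\le7(V_g+\ell_G),\qquad \|c_{t+1}-c_t\|_{L^2}\le13(V_g+\ell_G)\eta. \tag{7}$$

*The tails.* Integrating $\nabla g$ along a segment and applying Minkowski's inequality gives

$$\|g(x;\xi)-g(x';\xi)\|_{L^{p_2}}\le(\ell_G+V_J)\|x-x'\|. \tag{8}$$

For the analysis only, take $\xi$ independent of the whole run and define

$$Z_t=g(x_t;\xi)-c_t,\qquad b_{j,t}=\mathbb E_\xi[Z_t-\operatorname{cl}_jZ_t].$$

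By (7) and (8), $\|Z_t\|_{L^{p_1}}\le C$ and $\|Z_t-Z_{t-1}\|_{L^{p_2}}\le C\eta$. The first bound implies

$$\Pr(\|Z_t\|>M_j)\le C\pi_j,\qquad \mathbb E\|b_{j,t}\|\le C\pi_j^{1/q_1},\qquad \mathbb E\|\operatorname{cl}_jZ_t\|^2\le C\pi_j^{1-2/p_1}. \tag{9}$$

The map $z\mapsto z-\operatorname{cl}_jz$ is nonexpansive and vanishes for $\|z\|\le M_j$. Hölder's inequality therefore gives

$$\mathbb E\|b_{j,t}-b_{j,t-1}\|\le\mathbb E\Big[\|Z_t-Z_{t-1}\|\,\mathbf 1_{\{\max(\|Z_t\|,\|Z_{t-1}\|)>M_j\}}\Big]\le C\eta\,\pi_j^{1/q_2}. \tag{10}$$

*The value error.* Given $\mathcal F_{t-1}$, the input $c_t+\bar Z_{0,t}$ has mean $G_t-b_{0,t}$. For $j\ge1$, the input $\bar Z_{j,t}-\bar Z_{j-1,t}$ has mean $m_{j,t}:=b_{j-1,t}-b_{j,t}$.

Let $\varepsilon_{j,t}$ be the input at level $j$ minus its conditional mean. Since $\|\operatorname{cl}_jz-\operatorname{cl}_{j-1}z\|\le\|\operatorname{cl}_jz\|$, (9) gives $\mathbb E\|\varepsilon_{j,t}\|^2\le C\pi_j^{1-2/p_1}/B_1$.

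Let $w^j$ and $W^j$ be the weights of Lemma 5 for $\tau_j$. Unrolling step 4 and using Lemma 5(b),

$$\begin{aligned}
\tilde g_t-G_t={}&-b_{I,t}+\sum_{s=2}^tW^0_{t,s}(h_s-G_s+G_{s-1})+\sum_{s=1}^tw^0_{t,s}(b_{0,t}-b_{0,s})\\
&+\sum_{j=1}^I\sum_{s=1}^tw^j_{t,s}(m_{j,s}-m_{j,t})+\sum_{j=0}^I\sum_{s=1}^tw^j_{t,s}\varepsilon_{j,s}.
\end{aligned}$$

We bound the expected norms of these five terms in order.

1. The first is at most $C\pi_I^{1/q_1}$ by (9).
2. In both options, $h_s$ averages $B_3$ conditionally independent unbiased estimates of $G_s-G_{s-1}$. Each has $L^{p_2}$ error at most $C\eta$, by Assumptions 1 and 3 or by (8). Apply Lemma 4 to the individual samples. Since $\sum_s(W^0_{t,s})^{p_2}\le\tau_0$, the second term is at most $C\eta\tau_0^{1/p_2}B_3^{-1/q_2}$.
3. The third is at most $C\pi_0^{1/q_1}$ by (9). It is also at most $C\eta\tau_0\pi_0^{1/q_2}$ by (10) and Lemma 5(a),(b).
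4. The latter argument, with $\pi_{j-1}=2\pi_j$, bounds level $j$ of the fourth term by $C\eta\tau_j\pi_j^{1/q_2}$.
5. By orthogonality of martingale differences and $\sum_s(w^j_{t,s})^2\le\beta_{j,t}$, level $j$ of the fifth term is at most $C(\beta_{j,t}\pi_j^{1-2/p_1}/B_1)^{1/2}$.

Averaging over $t$ with Lemma 5(c) proves (4).

*The Jacobian error.* Let $w$ be the weights for $\bar\tau$, so that $\nabla\tilde g_t=\sum_sw_{t,s}\bar J_s$. Subtract from each sampled Jacobian the true Jacobian at its query point. By Lemma 4, the weighted sum of these differences has expected Frobenius norm at most $2V_J(\gamma_t/B_2)^{1/q_2}$. The remaining error has spectral norm at most

$$L_G\eta\sum_sw_{t,s}(t-s+1)\le L_G\eta(1+\bar\tau).$$

Lemma 5(c) completes the proof. □

### B.3 Proof of Theorem 1

Put $\pi_*=\epsilon^{2q_1}$. The definitions give

$$\kappa=1-\frac2{p_1}+\frac1{q_2},\qquad \pi_*^{1-2/p_1}=\epsilon^{4-2q_1},\qquad \epsilon^{-7}\pi_*^\kappa=N_0,\qquad \theta=\pi_*\nu^{-p_2}. \tag{11}$$

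We have $\eta\le\epsilon$, $\eta\bar\tau=\epsilon$ and $B_2T\ge B_2\bar\tau\ge\epsilon^{-q_2}$. Thus $\mathcal E_J\le C\epsilon$.

We next show that each of the six terms in (4) is $\mathcal O(\epsilon^2)$. If $\nu\ge1$, then $I=0$ and $\pi_0=\pi_*$. If $\nu<1$, then $\theta\le\pi_0\le2\theta$ and $\omega_2(\nu)=1$.

The first term equals $\epsilon^2$. The second is at most

$$\frac1{\epsilon T}\big(\epsilon^3T\theta^{-1/q_2}\big)^{1/p_2}\Big(\frac T{N_J}\Big)^{1/q_2}=\epsilon^2.$$

In the third term, use $\pi_0^{1/q_1}=\epsilon^2$ if $\nu\ge1$. If $\nu<1$, use $\eta\tau_0\pi_0^{1/q_2}=\epsilon^2(\pi_0/\theta)^{1/q_2}\le2\epsilon^2$. The fourth term equals $\epsilon^2\sum_{j\ge1}\lambda_j\le\epsilon^2$.

For the fifth term, note that $(\theta/\pi_0)^{1/q_2}\le\omega_2(\nu)$ and $2^{I\kappa}\le\Sigma^3$. By (11),

$$\frac{\pi_0^{1-2/p_1}}{B_1\tau_0}\le\frac{\epsilon^4N_02^{I\kappa}\omega_2(\nu)}{N_g}\le\epsilon^4,\qquad
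\frac{\pi_j^{1-2/p_1}}{B_1\tau_j}\le\frac{\epsilon^4N_0\Sigma^3\lambda_j^2}{N_g}\le\epsilon^4\lambda_j^2\quad(j\in[I]).$$

The square roots sum to at most $2\epsilon^2$.

If $p_1<2$ or $I=0$, the sixth term is a geometric sum bounded by $C(\epsilon^{4-2q_1}/N_g)^{1/2}\le C\epsilon^2$. Otherwise $p_1=2$ and $N_g\ge N_0\ge\epsilon^{-5}$. The sixth term is then at most $(I+1)\epsilon^{5/2}\le C\epsilon^2$, because $\theta\le1$ implies $I\le C\log(2/\epsilon)$.

Hence $\mathcal E_g\le C\epsilon^2$, and Lemma 1 gives the claim. The sample counts are $TB_1+3$ and $TB_2$. □

## C Proofs in Section 4

### C.1 Proof of Lemma 3

In the run with $g$, let phase $i$ start at the first call that reaches stage $i-1$ and end just before the first call that reaches stage $i$. A phase may be empty or may last until the run ends. Let $n_{g,i}$ and $n_{J,i}$ count its evaluations. The phases are disjoint, so $\sum_in_{g,i}\le N_g$ and $\sum_in_{J,i}\le N_J$.

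Fix $i$. Stop the run with *success* as soon as it proposes a call or an output that reaches stage $i$. Stop it with *abort* if one of the events $E$ occurs first. Let $P$ and $P'$ be the joint laws of $a$, the algorithm's random seed and the censored answers up to stopping, under $g$ and $g^i$ respectively.

A union bound and the chain rule for divergence give

$$P(\text{abort})\le\theta_g\mathbb En_{g,i}+\theta_J\mathbb En_{J,i},\qquad
\mathrm{KL}(P\|P')\le\chi_g\mathbb En_{g,i}+\chi_J\mathbb En_{J,i}.$$

The unstopped run with $g^i$ is independent of $a_i,\dots,a_K$. It proposes at most $N_g+N_J+1$ points, so $P'(\text{success})\le Q'/D$. Data processing applied to the indicator of success gives

$$P(\text{success})\log(D/Q')\le\mathrm{KL}(P\|P')+\log2.$$

If $\bar x$ reaches stage $K$, the stopped run ends in success or abort. Add the two probability bounds and average over $i\in[K]$. □

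### C.2 The hard instances

Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. The parameters are integers $K,d\ge1$ with $2^d\ge K$, and reals

$$S\ge S_0:=3072,\qquad M>0,\qquad 0<\vartheta\le\pi\le1.$$

Put $D=\lfloor2^d/K\rfloor$. By a volume comparison, a maximal $64$-separated subset of the ball of radius $128$ in $\mathbb R^d$ has at least $2^d$ points. Label $KD$ of them as $u_{i,b}$, with $i\in[K]$ and $b\in[D]$. Write $u_i=u_{i,a_i}$.

The variable is $x=(z,s_1,\dots,s_K)\in\mathbb R^d\times(\mathbb R^D)^K$, and $x_1=0$. The regularizer $r$ is the indicator of

$$X=\{x:\ s_i\ge0,\ \|s_i\|_1\le5S\ \text{ for all }i\}.$$

Define $\Pi(s)=s\,\sigma(2-\|s\|/(6S))$, $y_i=[\Pi(s_i)]_{a_i}$ and $y_0=4S$. Then $\Pi(s)=s$ for $\|s\|\le6S$. Everywhere, $\|\Pi\|\le12S$ and $\|\nabla\Pi\|\le5$, and the second derivative of $\Pi$ is $\mathcal O(1/S)$. Set

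$$\mathcal A_i(x)=\{b:\ \|z-u_{i,b}\|<32\ \text{ or }\ [\Pi(s_i)]_b>1/2\}.$$

This set has at most $Q=1+576S^2$ elements.

The sample $\xi$ consists of independent variables $\zeta\sim\mathrm{Bernoulli}(\pi)$, $\Gamma\sim N(0,I_d/d)$, $U_0,\Gamma_0\sim N(0,1)$, and $U$ with distribution function $u\mapsto\sigma(u/S-2)$. With $w=S\vartheta/\pi\le S$, put

$$\phi_\xi(y)=\frac\zeta\pi\,\sigma\Big(\frac{y-U}w\Big),\qquad k_\xi(y)=\sigma\Big(\frac{y-U_0}\vartheta\Big),\qquad \phi=\mathbb E\phi_\xi,\qquad \bar k=\mathbb Ek_\xi.$$

Let $U'$ be an independent variable with distribution function $\sigma$. Then $\phi$ and $\bar k$ are the distribution functions of $U+wU'$ and $U_0+\vartheta U'$. This gives the following bounds, uniformly in the parameters.

- $\phi=0$ on $(-\infty,2S]$, $\phi=1$ on $[4S,\infty)$, $0\le\phi'\le2/S$ and $|\phi''|=\mathcal O(S^{-2})$.
- $0\le\bar k'\le0.4$, $|\bar k''|\le1$, and $\bar k'\ge1/250$ on $[0,3]$.

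Next define

$$H(y)=\int_0^y\sigma(u-1)\,du,\qquad \psi_i(z)=3\sigma\Big(\frac{25-\|z-u_i\|}{24}\Big),$$

$$\Theta_i=\sigma\Big(1-\frac1{S^2}\sum_{j=i}^{K-1}(y_j-3)_+^2\Big),\qquad \alpha_{i,\xi}=\phi_\xi(y_{i-1})\Theta_i,\qquad \alpha_i=\phi(y_{i-1})\Theta_i.$$

The functions $\psi_i$ are $\frac14$-Lipschitz and have disjoint supports. Both $\alpha_i$ and $\alpha_{i,\xi}$ vanish outside

$$\{y:\ y_{i-1}\ge2S,\ \ y_j\le S+3\ \text{ for }i\le j<K\}.$$

These closed sets are pairwise disjoint, so near any point at most one index contributes. Also $\|\nabla_y\Theta_i\|\le4/S$ and $\|\nabla_y\alpha_i\|\le6/S$, and both gradients are $\mathcal O(S^{-2})$-Lipschitz.

**Instance I.** Let $f(b_0,b_1,b_2)=b_0+\|(b_1,(b_2)_+)\|$. With $\mathbf e_b$ the coordinate vectors of $\mathbb R^D$, let

$$g(x;\xi)=\Big(-\sum_iH(y_i),\ \ \sum_i\alpha_{i,\xi}u_i+\zeta M\Gamma-z,\ \ \big(\psi_i(z)\mathbf e_{a_i}-s_i\big)_{i\in[K]}\Big).$$

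**Instance II.** Let $f(b)=b$ and $\pi=\vartheta$, and let

$$g(x;\xi)=-\sum_iH(y_i)-\sum_i\alpha_i\big(k_\xi(y_i)+\Gamma_0\big).$$

In both instances the samples are continuously differentiable. Their Jacobians are unbiased by dominated convergence.

**Lemma 6** *There is an absolute constant $C_0\ge1$ with the following properties.*

*(a) In both instances, $f$ is convex, positively homogeneous and $2$-Lipschitz. The map $G$ is $C_0\sqrt K$-Lipschitz and $C_0$-smooth, and $\Psi(0)-\inf\Psi\le6SK$.*

*(b) In Instance I, the value noise has $L^{p_1}$ norm at most $C_0(\pi^{-1/q_1}+M\pi^{1/p_1})$. The Jacobian noise has rank at most one and $L^{p_2}$ norm at most $C_0\vartheta^{-1/q_2}/S$, and it vanishes if $K=1$. In Instance II, the two bounds are $C_0$ and $C_0\vartheta^{-1/q_2}$.*

*(c) If $x\in X$, $y_K<4S$ and $0<\delta\le1$, there is $x'\in X$ with $\|x'-x\|\le2\delta$ and $\Psi(x')\le\Psi(x)-\delta/250$.*

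*(d) Lemma 3 applies with the constants below. In Instance I with $K=1$, one may take $\theta_J=0$.*

| Instance and calls | $\theta_g$ | $\theta_J$ | $\chi_g$ | $\chi_J$ |
|---|---|---|---|---|
| I, one point | $0$ | $2\vartheta$ | $2^{13}d/(\pi M^2)$ | $0$ |
| I, two points | $\pi$ | $2\vartheta$ | $0$ | $0$ |
| II, one point | $0$ | $\vartheta$ | $1/2$ | $1/2$ |

*Proof.* (a) The norm term in Instance I is the distance to a convex cone, which gives the claims about $f$. The function $\sum_iH(y_i)$ has gradient norm at most $5\sqrt K$, and its Hessian is block diagonal with bounded blocks. Every other nonlinear part of $G$ locally involves one index and has a bounded, Lipschitz derivative. Finally, $\Psi(0)\le131$ and $\Psi\ge-5SK-1$.

(b) In Instance I, the value bound follows from $\|\zeta/\pi\|_{L^{p_1}}=\pi^{-1/q_1}$ and $\|\Gamma\|_{L^2}=1$. The Jacobian noise equals $u_i\nabla(\alpha_{i,\xi}-\alpha_i)^\top$ for a single $i$. We have $|\phi_\xi'(y)|\le2/(S\vartheta)$, and this derivative vanishes outside the event

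$$E(y)=\{\zeta=1,\ y-w<U<y\},\qquad \Pr(E(y))\le2\pi w/S=2\vartheta.$$

Thus $\|\phi_\xi'\|_{L^{p_2}}\le4\vartheta^{-1/q_2}/S$. Also $\|\phi_\xi\|_{L^{p_2}}\le\pi^{-1/q_2}\le\vartheta^{-1/q_2}$, so the product rule gives the claim. If $K=1$, then $\alpha_{1,\xi}=\zeta/\pi$ does not depend on $x$.

In Instance II, $0\le k_\xi\le1$. The derivative $k_\xi'(y)$ is at most $2/\vartheta$ and is nonzero with probability at most $\vartheta$. Both bounds follow.

(c) On $X$, we have $y_i=[s_i]_{a_i}$, and $\Psi$ depends only on $(z,y)$. Consider a move of length $\delta$ in $(z,y)$ that decreases no $y_i$ and keeps $y\le5S$. It is realized in $X$ by a move of length at most $2\delta$: in each block, lower the other entries by a total of at most the increase in $y_i$.

In Instance I, write $\bar u=\sum_i\alpha_iu_i$. Then

$$\Psi=-\sum_iH(y_i)+\|e\|,\qquad e=\big(\bar u-z,\ ((\psi_i-y_i)_+)_{i\in[K]}\big).$$

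The map $(z,y)\mapsto(\bar u(y),\psi(z))$ is $\frac14$-Lipschitz, since $128\cdot6/S\le\frac14$. In Instance II, the function $\sum_i\alpha_i\bar k(y_i)$ is $\frac12$-Lipschitz in $y$.

Suppose first that some $y_j\in[2,4S)$. Increase it by $\delta$. Then $H(y_j)$ increases by $\delta$, while the rest of $\Psi$ increases by at most $\delta/2$.

Otherwise, let $i-1$ be the last index with $y_{i-1}\ge4S$. Then $1\le i\le K$ and $y_j<2$ for all $j\ge i$, so $\alpha_i=1$.

- In Instance II, increase $y_i$ by $\delta$. This keeps $\alpha_i=1$ and lowers $\Psi$ by at least $\delta/250$.
- In Instance I, $\bar u=u_i$. Either $\|z-u_i\|\ge1$, or $\psi_i=3>y_i+1$. Hence $\|e\|\ge1$. Move $(z,y)$ by $\delta e/\|e\|$. Each new $y_j$ lies between $y_j$ and $\max\{y_j,3\}$. With $(\bar u,\psi)$ held fixed, $\|e\|$ falls by $\delta$. The change in $(\bar u,\psi)$ costs at most $\delta/4$, and no $H(y_j)$ decreases.

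(d) Obtain $g^i$ by deleting the terms $H(y_j)$, $\psi_j\mathbf e_{a_j}$, $\alpha_{j,\xi}u_j$ and $\alpha_j(k_\xi(y_j)+\Gamma_0)$ for $j\ge i$. Also delete the summands with $j\ge i$ inside the remaining gates $\Theta$. In Instance II, add back $-\phi(y_{i-1})\Gamma_0$. The result depends only on $a_1,\dots,a_{i-1}$.

If $x$ does not reach stage $i$, then near $x$ we have $y_j<1$ and $\psi_j=0$ for all $j\ge i$. Hence, near $x$,

$$g-g^i=\big(0,\ \phi_\xi(y_{i-1})u_i,\ 0\big)\ \text{ in Instance I},\qquad g-g^i=-\phi(y_{i-1})k_\xi(y_i)\ \text{ in Instance II}.$$

Both differences vanish locally when $y_{i-1}<2S$. This proves condition (a) of Lemma 3. We check condition (b) in three cases.

*Instance I, one point.* Take $E=E(y_{i-1})$ if a Jacobian is requested, and $E=\emptyset$ otherwise. Condition on $(\zeta,U)$. Off $E$, any requested Jacobians agree and do not involve $\Gamma$. The values agree if $\zeta=0$. If $\zeta=1$, they differ by a shift of norm at most $128/\pi$ in a Gaussian block with covariance $M^2I_d/d$. By joint convexity, the divergence is at most

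$$\pi\cdot\frac{(128/\pi)^2d}{2M^2}=\frac{2^{13}d}{\pi M^2}.$$

The event $E(y_0)$ is null, which gives the claim for $K=1$.

*Instance I, two points.* Take $E=\{\zeta=1\}$ if a value is requested. Otherwise take the union of the events $E(y_{i-1})$ over the queried points. The answers agree off $E$.

*Instance II.* Take $E=\{y_i-\vartheta<U_0<y_i\}$ if a Jacobian is requested, and $E=\emptyset$ otherwise. We may assume $y_{i-1}\ge2S$, so that $\alpha_j=0$ near $x$ for $j\ne i$. Given $U_0$ and off $E$, the answer of $g$ is the answer of $g^i$ with $\Gamma_0$ shifted by $k_\xi(y_i)\in[0,1]$. The divergence is at most $1/2$. □

### C.3 Proof of Theorem 2

*Scaling.* Let $\varsigma=10^4C_0\epsilon/L$. Replace $f$, $g$ and $X$ by

$$\frac{\ell_f}2f,\qquad \frac{L_G\varsigma^2}{C_0}\,g(x/\varsigma;\xi),\qquad \varsigma X.$$

The objective becomes $\frac{L\varsigma^2}{2C_0}\Psi(x/\varsigma)$. Values scale by order $\epsilon^2$ and Jacobians by order $\epsilon$.

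By Lemma 6(a),(b), there is a constant $c_1\in(0,1]$ such that Instance I satisfies Assumptions 1–3 whenever

$$SK\le c_1\epsilon^{-2},\qquad \pi\ge(\epsilon^2/c_1)^{q_1},\qquad M=c_1\epsilon^{-2}\pi^{-1/p_1},\qquad \vartheta^{-1/q_2}\le c_1S/\epsilon. \tag{12}$$

The last condition is unnecessary if $K=1$. Instance II satisfies the assumptions whenever $SK\le c_1\epsilon^{-2}$ and $\vartheta\ge(\epsilon/c_1)^{q_2}$.

*Stationary points reach the last stage.* Suppose that $\|\mathcal G(x)\|\le4\epsilon$ for the scaled problem, but $x/\varsigma$ does not reach stage $K$. Put $\hat x=x+\hat d\in\varsigma X$ and $\delta=2\epsilon/L\le\varsigma$. Then $\|\hat x-x\|\le\delta$.

The last block of $x/\varsigma$ therefore has norm at most $5S+1\le6S$, so its $a_K$-th entry is at most $1/2$. It follows that $y_K\le3/2$ at $\hat x/\varsigma$. Lemma 6(c) gives a feasible $x'$ with $\|x'-\hat x\|\le2\delta$ whose scaled objective is lower than that of $\hat x$ by at least

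$$\frac{L\varsigma\delta}{500C_0}=20\epsilon\delta.$$

On the other hand, (2) and $\mathcal G(x)\in\partial F_x(\hat d)$ bound this decrease by

$$4\epsilon\cdot2\delta+\frac L2(\delta^2+9\delta^2)=18\epsilon\delta.$$

This is a contradiction. By Markov's inequality, the rescaled output of any algorithm that succeeds on the whole class reaches stage $K$ with probability at least $3/4$.

Fix such an algorithm, with finite budgets. Apply Lemma 3 and let $d\to\infty$ with all other parameters fixed, noting that $\log(D/Q')/d\to\log2$. Instance II gives $3/4\le\vartheta N_J/K$ for one-point calls. Instance I gives

$$\frac34\le\frac{2\vartheta N_J}K+\frac{2^{14}N_g}{K\pi M^2}\ \ \text{(one point)},\qquad
\frac34\le\frac{2\vartheta N_J}K+\frac{\pi N_g}K\ \ \text{(two points)}. \tag{13}$$

The terms containing $N_J$ are absent if $K=1$.

*The two separate bounds.* In Instance II, take $S=S_0$, $K=\lfloor c_1\epsilon^{-2}/S_0\rfloor$ and $\vartheta=(\epsilon/c_1)^{q_2}$. This gives $N_J>c\epsilon^{-2-q_2}$ and proves the first assertion.

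In Instance I, take $K=1$, $S=S_0$ and $\vartheta=\pi=(\epsilon^2/c_1)^{q_1}$. Then $M=1/\pi$, and (13) gives, for both kinds of calls,

$$N_g\ge c\,\epsilon^{-2q_1}. \tag{14}$$

*The trade-off.* Now let $N_J\ge\epsilon^{-2-q_2}$, so that $\theta\le\epsilon^{q_2}$ in (5). With $\pi_*=\epsilon^{2q_1}$, define for $0<u\le\theta$

$$\Upsilon(u)=\epsilon^{-7}u^{1/q_2}\max\{u,\pi_*\}^{1-2/p_1}.$$

For a small constant $c_2\in(0,1]$, choose

$$\vartheta=c_2u,\qquad S=\frac{\epsilon\,\vartheta^{-1/q_2}}{c_1},\qquad K=\big\lfloor c_1^2\epsilon^{-3}\vartheta^{1/q_2}\big\rfloor,\qquad \pi=\max\{\vartheta,(\epsilon^2/c_1)^{q_1}\},$$

and take $M$ from (12). For small $c_2$, we have $S\ge S_0$.

If $K=0$, then $\Upsilon(u)\le C\epsilon^{-4}\pi_*^{1-2/p_1}=C\epsilon^{-2q_1}$. Hence (14) gives $N_g\ge c\Upsilon(u)$.

If $K\ge1$, then (12) holds. For small $c_2$,

$$\frac{2\vartheta N_J}K\le\frac4{c_1^2}\Big(\frac\vartheta\theta\Big)^{1/p_2}\le\frac14.$$

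For one-point calls, (13) now yields $N_g\ge cK\pi M^2\ge c\Upsilon(u)$. For two-point calls and $u\le\pi_*$, we have $\pi M^2=1/\pi$, so the same conclusion holds.

Finally, (11) gives

$$\Upsilon(\min\{\theta,\pi_*\})=N_0\,\omega_2(\nu),\qquad \Upsilon(\theta)=N_0\,\nu^{-p_2\kappa}\quad\text{if }\nu\le1.$$

The first choice of $u$ applies to both kinds of calls, and the second to one-point calls. Together with (14), they prove the theorem. □

### C.4 Proof of Theorem 3

The lower bounds are Theorem 2. For the one-point upper bound, apply Theorem 1 with accuracy $\epsilon'=\epsilon/C$, Jacobian parameter $N_J/2$ and $T=\lceil(\epsilon')^{-2}\rceil$. If $N_J$ is a sufficiently large multiple of $\epsilon^{-2-q_2}$, the hypotheses hold and at most $N_J$ Jacobians are used. Remark 1 gives the value count, since these substitutions change $N_0$ and $\omega_1$ only by constant factors. If $N_J\ge N_0$, then $I=\mathcal O(1)$ and no logarithm appears.

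The same method proves the two-point bound for $N_J\ge N_0$. For smaller $N_J$, use Option II, with all parameters evaluated at accuracy $\epsilon'$ and the same $T$. Take $\rho$, $\eta$, $\bar\tau$, $B_1$, $\pi_0$ and $\tau_0$ from Theorem 1 with $\nu=1$. Set $B_3=\lceil N_0/T\rceil$ and $B_2=\lceil(\epsilon')^{-2-q_2}/T\rceil$.

The bound (4) involves $B_3$ and not $B_2$. The calculations in Section B.3 therefore give $\mathcal E_g\le C(\epsilon')^2$ and $\mathcal E_J\le C\epsilon'$. The method uses $\mathcal O(\epsilon^{-2q_1}+N_0)$ values and $\mathcal O(\epsilon^{-2-q_2})$ Jacobians. □

### C.5 Proof of Corollary 1

In Theorem 1, take $T=N_J=\lceil\epsilon^{-2-q_2}+\epsilon^{-2q_1}+N_0\rceil$. Then $\nu\ge1$, $\Sigma=1$ and $N_g\le T$, so $B_1=B_2=1$. Replacing $\epsilon$ by $\epsilon/C$ gives the upper bound.

Conversely, an algorithm with total budget $N$ has value budget $N$ and Jacobian budget $N$. The first part of Theorem 2 gives $N\ge c\epsilon^{-2-q_2}$. Apply the second part with the larger Jacobian budget $\max\{N,N_0,\epsilon^{-2-q_2}\}$. It gives $N\ge c\epsilon^{-2q_1}$, and also $N\ge cN_0$ if this maximum equals $N_0$. Otherwise $N_0\le\max\{N,\epsilon^{-2-q_2}\}\le CN$. □
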